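# Result Diversification with Min-Diversity: 1/3 Is the Limit of the GSEMO under Elitist Reformulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Result diversification with min-diversity asks for exactly $k$ items that maximize a monotone submodular quality plus a multiple of the minimum pairwise distance. Qian, Liu and Zhou proved that the multi-objective evolutionary algorithm GSEMO, run on two separate reformulations, achieves an approximation ratio of $1/4$. A problem-specific greedy algorithm achieves $1/2$. We ask how much of this gap can be closed by choosing better objectives.

We call a reformulation *elitist* if its objectives are functions of size, diversity and quality, it strictly prefers higher quality at equal size and diversity, and it keeps the empty set in the population. We prove that no elitist reformulation lets the GSEMO guarantee a ratio of $1/3+\epsilon$ in polynomial time. The bound needs no complexity assumption and holds with high probability. It allows any number of objectives, even ones tuned to the instance. It is also tight: an elitist reformulation with four objectives achieves $1/3$ within $ek^2n^3$ expected iterations on $n$ items. Finally, we show that the polynomial-time ratio of the original two-run algorithm is exactly $(e-1)/(3e-2)\approx 0.279$.

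## 1 Introduction

Search engines, summarizers and data selection systems have to pick a few items that are useful and unlike each other. When no two selected items should be similar, the task can be written as

$$\arg\max\nolimits_{X\subseteq V}\ f(X)+\lambda\cdot div(X)\quad s.t.\quad |X|=k, \tag{1}$$

where $V$ is a ground set of $n$ items, $f$ is a monotone submodular quality function, and $div(X)$ is the minimum distance between two items of $X$ in a given metric.

The case $f=0$ is max-min dispersion. Ravi *et al.* [12] showed that a greedy algorithm achieves a ratio of $1/2$ for it, and that doing better is NP-hard. Dasgupta *et al.* [2] added the submodular term, and obtained $1/4$ by optimizing the two terms separately. Fahrbach *et al.* [3] later obtained $1/2-\epsilon$ under the constraint $|X|\le k$, by running the greedy algorithm for $f$ subject to a distance threshold. Their idea gives $1/2$ for Eq. (1), as we recall in Section 2.

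Another line of work turns a subset selection problem into a multi-objective one and solves it by a simple multi-objective evolutionary algorithm (MOEA), the GSEMO [6]. With suitable objectives, the GSEMO often matches the greedy guarantee [5, 11]. The related algorithm MAP-Elites does so too [1, 10]. Qian, Liu and Zhou [9] brought this approach to result diversification. For the sum of distances, they designed an objective with which the GSEMO reaches the optimal ratio $1/2$. For Eq. (1), they reached $1/4$ by one run for quality and one for diversity (their Theorem 3). They also showed that the reformulation $(f+\lambda\cdot div,-|X|)$ can need exponential expected time to reach $1/4$ (their Theorem 4).

That negative result concerns a single reformulation, and there are obvious ways to try to avoid it. One could make diversity a separate objective, or keep the best solution for every size and every diversity value. One could even supply the right distance threshold. It is natural to expect that the GSEMO would then imitate the threshold greedy algorithm. We show that it does not, and determine the ratio that such changes can reach.

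- Consider any *elitist* reformulation. That is, the objectives depend only on size, diversity and quality, higher quality strictly wins at equal size and diversity, and the empty set is never displaced. For all constants $\epsilon$ and $c$, we construct instances on which the GSEMO, with probability $1-o(1)$, does not exceed the ratio $1/3+\epsilon$ within $n^c$ iterations (**Theorem 1**). The same instances work for all elitist reformulations.
- With the elitist reformulation $(f,div,|X|,-|X|)$, the GSEMO achieves $1/3$ within $ek^2n^3$ expected iterations (**Theorem 2**). Thus the lower bound is tight.
- The second run in [9] ignores quality, so it is not elitist. We treat the two-run algorithm separately and show that its polynomial-time ratio is exactly $(e-1)/(3e-2)$ (**Theorem 3**).

To our knowledge, $1/4$ was the best previous guarantee of an MOEA for Eq. (1), and Theorem 4 of [9] was the only lower bound specific to MOEAs.

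Sections 2 and 3 introduce the problem and the algorithm. Sections 4 to 6 prove the three theorems, and Section 7 concludes.

## 2 Result Diversification

A function $f:2^V\to\mathbb R$ is monotone if $f(X)\le f(Y)$ for all $X\subseteq Y$. It is submodular if $f(X\cup\{v\})-f(X)\ge f(Y\cup\{v\})-f(Y)$ for all $X\subseteq Y$ and $v\notin Y$. We assume $f(\emptyset)=0$. A monotone submodular function satisfies [8]

$$\sum_{v\in T}\big(f(X\cup\{v\})-f(X)\big)\ge f(T)-f(X)\qquad\text{for all }X,T\subseteq V. \tag{2}$$

**Definition 1 (Result Diversification with Min-Diversity).** Given a monotone submodular $f$, a metric $d$ on $V$, $\lambda\ge0$ and $2\le k\le n$, solve Eq. (1) with $div(X)=\min_{u\ne v\in X}d(u,v)$.

We set $div(X)=+\infty$ for $|X|\le1$, and write $\mathrm{OPT}$ for the optimal value.

For comparison, we recall why a ratio of $1/2$ is achievable, following [3, 4]. Let $X^*$ be optimal, and guess $D=div(X^*)$ among the pairwise distances. Repeatedly add the item with the largest marginal gain on $f$, among those at distance at least $D/2$ from all chosen items. Each chosen item excludes at most one item of $X^*$. Hence $X^*$ can be ordered so that its $j$-th item is eligible in step $j$. The algorithm therefore finds a set $X$ of $k$ items with $div(X)\ge D/2$. Comparing the gains step by step and using Eq. (2) gives $f(X)\ge f(X^*)-f(X)$.

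## 3 Multi-objective Evolutionary Algorithms

We identify a subset of $V$ with its indicator vector $x\in\{0,1\}^n$. A *solution* is a subset of size at most $k$. Given objectives to be maximized, $x$ *weakly dominates* $y$ ($x\succeq y$) if it is at least as good on every objective. It *dominates* $y$ ($x\succ y$) if it is also better on some objective. We use the GSEMO in the form studied in [9].

**Algorithm 1 (GSEMO).** Start with the population $P=\{\emptyset\}$, and repeat the following iteration.

1. Select $x\in P$ uniformly at random.
2. Create $y$ by flipping each bit of $x$ independently with probability $1/n$.
3. If $|y|\le k$ and no member of $P$ dominates $y$, *accept* $y$: remove the members that $y$ weakly dominates, and add $y$.

The members of $P$ are always pairwise incomparable. We call the pair $(|x|,div(x))$ the *cell* of $x$.

**Definition 2 (Elitist Reformulation).** An objective vector $\phi(|x|,div(x),f(x))$, with any number of components, is *elitist* if

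- (E1) $x\succ y$ whenever $x$ and $y$ are in the same cell and $f(x)>f(y)$;
- (E2) no nonempty solution weakly dominates $\emptyset$.

The map $\phi$ may depend on the instance in any way.

For example, $(g,-|x|)$ is elitist for every real-valued $g(|x|,div,f)$ that is strictly increasing in $f$. This covers the original objective and size-dependent weightings such as the one used for sum-diversity in [9], with any finite convention for $|x|\le1$. It also covers $f$ minus a penalty for violating a distance threshold. The reformulation $(f,div,-|x|)$ is elitist as well. So is $(f,div,-div,|x|,-|x|)$, under which the GSEMO becomes a version of MAP-Elites [7] that keeps one solution per cell. By (E1), the population never holds two solutions of the same cell.

A solution is *settled* if some member of $P$ weakly dominates it. A settled solution stays settled. An unsettled offspring is always accepted, and thereby becomes settled. We will often use the following consequence of (E1):

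$$\begin{gathered}\text{if $y$ is a member of $P$ or would be accepted, then}\\ \text{every solution in the cell of $y$ with larger quality is unsettled.}\end{gathered} \tag{3}$$

## 4 A Lower Bound for Elitist Reformulations

**Theorem 1.** For every $\epsilon\in(0,1)$ and integer $c\ge1$, there are $k$ and $\gamma>0$ such that, for all sufficiently large $n$, some instance of Definition 1 with $n$ items and budget $k$ has the following property. Under every elitist reformulation, with probability $1-O(n^{-\gamma})$, all solutions of size $k$ generated by the GSEMO in the first $n^c$ iterations have value at most $(1/3+\epsilon)\cdot\mathrm{OPT}$.

Throughout this section, hidden constants depend only on $\epsilon$ and $c$. Since $c$ is arbitrary, the theorem excludes every running time bound that is polynomial in $n$ and $k$.

The idea is as follows. A set of *targets* has quality 1 and diversity 2. Its quality is split equally among $L$ groups of growing size. Each valuable target is surrounded by *blockers*, and more than $c$ of them must be deleted before the target can be inserted without lowering the diversity. A solution of non-negligible diversity can also hold one *selector*, which already covers the quality of two consecutive groups.

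In the best target-free solution of a cell, the early groups are blocked and the next two are covered. Targets of the later groups are worth less than a further blocker. The greedy algorithm escapes because it keeps its first selector. An elitist population instead switches to a slightly better selector as the size grows, so the covered groups move along with it.

There is one complication. A single mutation can create a few targets together with all the other blockers, and such an offspring can be accepted. We must show that these targets do not accumulate. For this we choose the multiplicities of the items so that a fully blocked offspring almost always arrives first.

### 4.1 The Instance

**Parameters.** Let $\lambda=1$ and

$$J=c+1,\quad H=\lceil\log_2(1/\epsilon)\rceil,\quad L=\lceil2/\epsilon\rceil,\quad W=\frac{\epsilon}{20H^3L},\quad \Lambda=5HLW.$$

Choose an integer $r>J/(LW)$, and then an integer $M>c+2cJr^{L-1}/(LW)$. Next choose an integer $m_1\ge6c+1$ so large that $\sigma=2c/(Lm_1)$ satisfies

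$$(2M+1)\sigma<W/2. \tag{4}$$

For $1\le a\le L$, let $m_a=m_1r^{a-1}$, $v_a=1/(Lm_a)$ and $w_a=W/(Jm_a)$. Let $v_{L+1}=0$, $m=\sum_{a=1}^L m_a$ and $k=m+2c+1$. These choices give

$$w_a>v_{a+1},\qquad v_a>2Jw_a,\qquad (M-c)w_L>\sigma,\qquad J(m-2c)\ge k. \tag{5}$$

A *type* is a pair $\tau=(h,\ell)$ with $0\le h<H$ and $1\le\ell<L$.

**Sites.** Each item is a copy of one of the following sites.

- There are $k$ *targets*, forming $O=O_1\cup\dots\cup O_{L+1}$, where $|O_a|=m_a$ for $a\le L$ and $|O_{L+1}|=2c+1$. We write $O_{<\ell}=O_1\cup\dots\cup O_{\ell-1}$.
- Each target in $O_a$ with $a\le L$ has $J$ *blockers* of each *depth* $t\in\{0,\dots,H-1\}$. These blockers are of *stage* $a$.
- Each type has one *selector* and $M$ *tags*.
- There are $H$ *markers* $g_0,\dots,g_{H-1}$, and $k-2$ *far sites*.

**Distances.** We group the sites into clusters. Each target forms a *star* with its blockers, and the $k$ stars are the left clusters. The selectors and markers form the *hub*. The hub and the individual far sites are the $k-1$ right clusters. Each tag is a cluster on neither side. The distances are as follows.

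- Sites in different clusters are at distance 2 if both are left or both are right, and at distance 1 otherwise.
- In a star, give the target depth $H$. Two blockers of depth $t$ are at distance $2^{-t}$. Sites of depths $t<t'$ are at distance $2^{-t-1}$.
- In the hub, give $g_t$ index $t$ and each selector index $H$. Distinct sites with indices $t\le t'$ are at distance $2^{-t}$.
- Two copies of one site are at distance $2^{-H}$, which is the smallest distance that occurs.

Clusters have diameter at most 1, so the triangle inequality needs checking only for three distinct sites of one cluster. The hub is an ultrametric. In a star, let $t$ be the smallest of the three depths. If it occurs three times, the triangle is equilateral. If it occurs twice, the sides are $2^{-t},2^{-t-1},2^{-t-1}$. If it occurs once, two sides equal $2^{-t-1}$ and the third is no longer. Thus $d$ is a metric.

A solution with diversity above $2^{-H}$ has at most one selector and at most one copy of each site. We refer to items by their sites, and call a site *unused* if the solution has no copy of it.

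**Quality.** Each non-selector site $u$ has a full weight $\bar\omega(u)$. For each type $\tau=(h,\ell)$, it also has a weight $\omega_\tau(u)\le\bar\omega(u)$.

| Site $u$ | $\bar\omega(u)$ | $\omega_\tau(u)$ |
|---|---|---|
| target in $O_a$ | $v_a$ | $0$ if $a\in\{\ell,\ell+1\}$, otherwise $v_a$ |
| blocker of stage $a$ and depth at most $h$ | $2w_a$ | $2w_a$ if $a\le\ell$, otherwise $w_a$ |
| blocker of stage $a$ and depth above $h$ | $2w_a$ | $0$ |
| marker $g_t$ | $(t+1)\Lambda$ | $(t+1)\Lambda$ if $t=h$, otherwise $0$ |
| tag | $2\sigma$ | $2\sigma$ if its type is $\tau$, otherwise $0$ |
| far site | $0$ | $0$ |

Let $S$ be the total full weight of the blockers, markers and tags. By Eq. (4), $S\le2HLW+H^2\Lambda+HLW\le0.4\epsilon$. Define $p_\tau$ by

$$p_\tau+\sum_u\big(\bar\omega(u)-\omega_\tau(u)\big)=\frac2L+S+\frac{(L-\ell)W}{2}.$$

The sum lies between $2/L$ and $2/L+S$, so $0\le p_\tau\le S+LW/2$.

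Let $s(x)$ be the number of selector items in $x$, and let $T(x)$ be the set of their types. Let $[u\in x]$ be 1 if $x$ has a copy of $u$, and 0 otherwise. With empty maxima equal to 0, define

$$f(x)=\sum_u\max\Big\{\bar\omega(u)[u\in x],\ \max_{\tau\in T(x)}\big(\bar\omega(u)-\omega_\tau(u)\big)\Big\}+\max_{\tau\in T(x)}p_\tau+\frac Wk\,s(x).$$

The last term is modular. Every other term is the maximum, over the items of $x$, of fixed nonnegative values. Hence $f$ is monotone submodular.

If $x$ has exactly one selector, of type $\tau=(h,\ell)$, then

$$f(x)=\beta-\frac{\ell W}{2}+\sum_u\omega_\tau(u)[u\in x],\qquad\text{where }\ \beta=\frac2L+S+\frac{LW}2+\frac Wk. \tag{6}$$

Note that any $2c$ targets have total full weight at most $\sigma$.

**Multiplicities.** Let $\gamma=1/(4k(L+1)H)$. Each site has a *cost* $\kappa$.

| Site | Cost |
|---|---|
| selector | $0$ |
| blocker of stage $a$ and depth $t$ | $(aH+t)\gamma$ |
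| marker, tag or far site | $(L+1)H\gamma$ |
| target | $1$ |

Each non-selector site $u$ has $\lceil n^{1-\kappa(u)}\rceil$ copies, so each target has one. The remaining $n-o(n)$ items are divided as evenly as possible among the selectors. Let $\kappa(x)$ be the total cost of the items of $x$. All costs are multiples of $\gamma$, and any $k$ non-targets cost at most $1/4$ in total.

Lemma 1 shows that it suffices to keep the number of targets small.

**Lemma 1.** We have $\mathrm{OPT}\ge3$. Every solution of size $k$ with at most $2c$ targets has diversity at most 1 and value at most $1+2\epsilon$.

*Proof.* The set $O$ has quality 1 and diversity 2. A solution of diversity 2 uses distinct clusters of one side. If its size is $k$, it uses all stars, and hence all $2c+1$ targets of $O_{L+1}$.

Now let $x$ have size $k$ and at most $2c$ targets, so that $div(x)\le1$. If $div(x)=2^{-H}\le\epsilon$, we use $f(x)\le1+2S+LW/2+W\le1+\epsilon$. Otherwise $x$ has at most one selector, and $f(x)\le\beta+S+\sigma\le2\epsilon$. ∎

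### 4.2 Competitive Solutions

A solution is *pure* if it has no target. It is *competitive* if it has at most $2c$ targets and no pure solution in its cell has larger quality. The next two lemmas describe competitive solutions.

**Lemma 2.** A nonempty competitive solution $y$ contains a selector. Moreover:

(a) if $div(y)=2^{-H}$, then $y$ is pure;

(b) if $div(y)\ge2$, then $y$ is pure and its selector has $\ell=1$;

(c) if $div(y)=2^{-h}$ with $0\le h<H$, then $y$ contains $g_h$ and its selector has type $(h,\ell)$ for some $\ell$.

*Proof.* In each case, the cell of $y$ contains a pure solution with a selector.

- In case (a), take $|y|$ copies of a selector.
- In case (b), take a selector with $\ell=1$ and $|y|-1$ far sites. This is possible because $|y|<k$ by Lemma 1.
- In case (c), take the selector of type $(h,1)$, the marker $g_h$, and distinct blockers of depth 0.

Any solution with a selector has quality at least $S+2/L$. Without a selector, $y$ would have quality at most $S+\sigma$, which is smaller. So $y$ has a selector.

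(a) Replace each target $o$ of $y$ by a new copy of a selector whose type $\tau$ satisfies $\omega_\tau(o)=0$. The cell is unchanged, no term of $f$ decreases, and $s(y)$ increases. Hence a competitive $y$ has no target.

(b) Only far sites are at distance 2 from a selector. Thus $y$ is pure and $f(y)=\beta-\ell W/2$, which forces $\ell=1$.

(c) The pure solution above has quality at least $\beta-W/2+(h+1)\Lambda$. In Eq. (6) for $y$, the blockers, tags and targets contribute at most $2HLW+(2M+1)\sigma<\Lambda$. So the markers must contribute more than $h\Lambda$. Since $y$ contains no $g_t$ with $t>h$, the claim follows. ∎

In case (c), we say that $y$ has *type* $(h,\ell)$. In particular, every competitive solution with a target has a type. For $y$ of type $(h,\ell)$, let $K_a(y)$ be $w_a$ times the number of its blockers of stage $a$ and depth at most $h$.

**Lemma 3.** Let $y$ be competitive of type $\tau=(h,\ell)$.

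(a) If $y$ has a target, it contains all $M$ tags of type $\tau$.

(b) It contains fewer than $M-c$ tags of other types.

(c) If $\ell\ge2$, then $K_\ell(y)>0$. If $\ell\le L-2$, then $K_{\ell+1}(y)<W$.

*Proof.* Let $z$ be $y$ without its targets and its blockers of depth above $h$. By Eq. (6), $f(z)\ge f(y)-\sigma$. Each modification of $z$ below can be padded with unused blockers of depth 0 to a pure solution in the cell of $y$. As $y$ is competitive, none of them can raise $f(z)$ by more than $\sigma$.

(a) Here $|z|<|y|$, and adding a missing tag would gain $2\sigma$.

(b) Replacing $M-c$ tags of other types by unused blockers of depth 0 would gain at least $(M-c)w_L>\sigma$.

(c) Changing the selector to type $(h,\ell-1)$ gains at least $W/2-K_\ell(y)-2M\sigma$. Changing it to type $(h,\ell+1)$ gains at least $K_{\ell+1}(y)-W/2-2M\sigma$. Both claims now follow from Eq. (4). ∎

We next define the solutions with targets that we will allow in the population.

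**Definition 3 (Regular Solution).** Let $\tau=(h,\ell)$, and let $R\subseteq O_{<\ell}$ with $1\le|R|\le2c$. A blocker is *available* if its depth is below $h$, or if its depth is $h$ and its target is not in $R$. A solution is *$(\tau,R)$-regular* if it consists of one copy each of the selector of type $\tau$, the marker $g_h$, the $M$ tags of type $\tau$, the targets in $R$, and a set $B$ of available blockers such that

1. $B$ contains a blocker of stage $\ell$;
2. if $B$ contains a blocker of stage $a$, it contains all available blockers of earlier stages.

A regular solution has diversity $2^{-h}$. For fixed $(\tau,R)$, its size determines the number of its blockers in each stage, and hence its quality. So the $(\tau,R)$-regular solutions of one size are either all settled or all unsettled.

By Eq. (5), at least $k$ blockers are available. A regular solution can therefore be extended to a regular solution of any larger size up to $k$, by adding blockers in order of stage. By deleting blockers in the reverse order, it can be shrunk to the size of any smaller $(\tau,R)$-regular solution while staying regular.

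Lemma 4 is the main structural step. It shows that an irregular solution can be made both better and cheaper.

**Lemma 4.** Let $y$ be competitive of type $\tau=(h,\ell)$ and contain a target. Let $R=y\cap O_{<\ell}$. Then $R\ne\emptyset$. If $y$ is not $(\tau,R)$-regular, there is a $(\tau,R)$-regular $y^*$ in the cell of $y$ with $f(y^*)>f(y)$ and $\kappa(y^*)<\kappa(y)$. Moreover, $y^*$ contains every $(\tau,R)$-regular subset of $y$.

*Proof.* Apply the following exchanges in order, each as long as possible. We use the word "available" as in Definition 3, even if $R$ is empty.

1. Replace a blocker of depth above $h$ by a blocker of depth $h$ in the same star.
2. Replace a target in $O_\ell\cup O_{\ell+1}$ by one of its blockers of depth $h$.
3. Replace a target in $O_a$, where $\ell+2\le a\le L$, by an unused blocker of stage $\ell+1$ and depth $h$.
4. Replace a target in $O_{L+1}$, a far site, a marker other than $g_h$, or a tag of another type by an unused available blocker.
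5. Replace a blocker by an unused available blocker of an earlier stage.

Every exchange preserves the cell. In exchanges 1 and 2, the deleted item was the only item of depth at least $h$ in its star. In exchanges 3 to 5, no blocker of depth above $h$ remains, and a blocker of depth $h$ is inserted only if its target is absent. The selector and $g_h$ keep the diversity exactly $2^{-h}$.

Every exchange increases the quality. Exchanges 1, 2 and 4 replace weight 0 by a positive weight. Exchange 3 gains $w_{\ell+1}-v_a>0$. Exchange 5 gains because the weights of available blockers decrease with the stage. Thus the solution stays competitive. In particular, Lemma 3(c) supplies the blocker needed in exchange 3, because $K_{\ell+1}<W=Jm_{\ell+1}w_{\ell+1}$.

Every exchange also lowers the cost, so the process ends in some solution $y^*$. Its set of targets is $R$. If $R$ were empty, $y^*$ would be a pure solution better than $y$, which is impossible. Hence $R\neq\emptyset$ and $\ell\ge2$. Lemma 3(a) and (c), applied to $y^*$, now show that $y^*$ is regular. If $y$ is not regular, at least one exchange took place, which gives the two strict inequalities.

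Finally, let $x\subseteq y$ be $(\tau,R)$-regular. Exchanges 1 to 4 delete no item of $x$ by definition. Exchange 5 deletes none by condition 2 of Definition 3. ∎

**Lemma 5.** Let $y$ be competitive and $(\tau,R)$-regular, where $\tau=(h,\ell)$. If $R\subsetneq R'\subseteq O_{<\ell}$ and $|R'|\le2c$, then the cell of $y$ contains a $(\tau,R')$-regular solution of larger quality.

*Proof.* For each $o\in R'\setminus R$, the solution $y$ contains all $J$ blockers of $o$ of depth $h$. Replace them by $o$. For $o\in O_a$, this gains $v_a-2Jw_a>0$. Restore the size with blockers available for $R'$. The result is in the cell of $y$ and is competitive, so Lemma 4 completes the proof. ∎

### 4.3 Evolution of the Population

A *move* from $x$ specifies which items of $x$ are deleted and how many new copies of each site are inserted, with a result of size at most $k$. Its *cost* is the number of deleted items plus the total cost of the inserted items. There are $O(1)$ moves from each solution, and $|P|=O(1)$ because there are $O(1)$ cells. By the choice of multiplicities, for every $x\in P$,

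$$\Pr[\text{an iteration selects $x$ and makes a given move of cost $b$}]=\Theta(n^{-b}). \tag{7}$$

Indeed, each deletion contributes a factor $1/n$, and each inserted copy of $u$ a factor $\Theta(n^{-\kappa(u)})$. The selection and the unflipped bits contribute $\Theta(1)$.

A mutation of $x$ is *small* if it flips at most $c$ bits of $x\cup O$. We call the population *trapped* if

- (T1) every pure solution is settled;
- (T2) every member $x$ with a target is $(\tau,R)$-regular for some $\tau$ and $R$ with $|R|\le c$, and all $(\tau,R)$-regular solutions of size less than $|x|$ are settled.

Lemma 6 shows that every small mutation that leaves the trap competes with a much more likely way of making progress.

**Lemma 6.** Suppose that $P$ is trapped, and that a small move from $x\in P$ leads to a population that is not trapped. Then a strictly cheaper move, from some member of $P$, creates an unsettled solution.

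*Proof.* Settled solutions stay settled. So the offspring $y$ must be accepted, contain a target, and violate (T2). It has at most $2c$ targets. By (T1) and Eq. (3), $y$ and all members of $P$ are competitive. Let $\tau=(h,\ell)$ be the type of $y$, and let $R=y\cap O_{<\ell}$. By Lemma 4, $R\ne\emptyset$, and so $\ell\ge2$. We first establish three claims.

*Claim 1. If $x$ is pure, then $|R|\le c$, and either $x=\emptyset$ or the move deletes an item.*

The bound on $|R|$ holds because the move is small. Suppose that $\emptyset\ne x\subseteq y$. Then $div(x)>2^{-H}$, and by Lemma 2, $x$ contains the selector of $y$. As $\ell\ge2$, the same lemma shows that $x$ has type $\tau$. By Lemma 3(c), $x$ has a blocker of stage $\ell$. Take $o\in R$. Since $x\subseteq y$, it has no blocker of $o$ of depth $h$ or more. Replacing the blocker of stage $\ell$ by a blocker of $o$ of depth $h$ gives a better pure solution in the cell of $x$. This is a contradiction.

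*Claim 2. If $x$ is not pure, it is $(\tau,R')$-regular with $R\subseteq R'$ and $|R'|\le c$.*

By (T2), $x$ is $(\tau',R')$-regular for some $\tau'$ and some $R'$ with $|R'|\le c$. At least $M-c$ of its tags survive in $y$, so Lemma 3(b) gives $\tau'=\tau$. For each $o\in O_{<\ell}\setminus R'$, the solution $x$ contains $c+1$ blockers of $o$ of depth $h$. One of them survives, and it is at distance $2^{-h-1}$ from $o$. Hence $o\notin y$.

*Claim 3. Let $x_0$ be $\emptyset$ or a $(\tau,R)$-regular member of $P$ contained in $y$. Then there is an unsettled $(\tau,R)$-regular $y'\supseteq x_0$ with $\kappa(y')<\kappa(y)$.*

If $y$ is not regular, take $y'=y^*$ from Lemma 4. It is unsettled by Eq. (3). Now suppose that $y$ is regular. We have $|R|\le c$ by Claims 1 and 2, so the violation of (T2) means that a smaller $(\tau,R)$-regular solution $z$ is unsettled. As $P$ is trapped, $|z|>|x_0|$. Obtain $y'$ by deleting blockers of $y\setminus x_0$, latest stage first, until the size is $|z|$.

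We now distinguish three cases.

(1) *The move deletes nothing.* By Claims 1 and 2, $x$ is empty or $(\tau,R)$-regular. Apply Claim 3 with $x_0=x$. The move from $x$ to $y'$ costs $\kappa(y')-\kappa(x)$, which is less than $\kappa(y)-\kappa(x)$.

(2) *The move deletes an item, and $x$ is pure.* Its cost is at least $1+|y\cap O|>\kappa(y)$. By (E2), $\emptyset\in P$, and Claim 3 with $x_0=\emptyset$ gives a cheaper move.

(3) *The move deletes an item, and $x$ is $(\tau,R')$-regular.* Its cost is at least 1. We first show that some $(\tau,R')$-regular solution $z$ is unsettled. If $R=R'$, this follows from Claim 3 with $x_0=\emptyset$. If $R\subsetneq R'$, Lemmas 4 and 5 give a $(\tau,R')$-regular solution in the cell of $y$ with larger quality, and Eq. (3) applies. By (T2), $|z|>|x|$. Extending $x$ to a regular solution of size $|z|$ thus creates an unsettled solution, at cost at most $1/4$. ∎

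**Proof of Theorem 1.** We divide the run into two phases.

The first phase consists of $\lceil\sqrt n\rceil$ iterations. With probability $1-O(n^{-1/2})$, no target bit is flipped in it. The empty set is always in $P$. By Eq. (7), each move from $\emptyset$ to a pure solution has probability $\Omega(n^{-1/4})$ per iteration. So with probability $1-e^{-\Omega(n^{1/4})}$, all of these $O(1)$ moves occur in the phase. If both events hold, the population is trapped at the end of the phase.

The second phase lasts until iteration $n^c$. A mutation fails to be small with probability at most $\binom{2k}{c+1}n^{-c-1}$. Hence all mutations are small with probability $1-O(1/n)$.

Let $E_i$ be the event that iteration $i$ turns a trapped population into an untrapped one by a small move. Let $N_i$ be the event that iteration $i$ creates an unsettled solution. Distinct costs differ by at least $\gamma$, and there are $O(1)$ moves. Conditioning on the population and using Lemma 6 and Eq. (7), we get

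$$\Pr[E_i]\le O(n^{-\gamma})\cdot\Pr[N_i].$$

Whenever $N_i$ occurs, a new triple $(|y|,div(y),f(y))$ becomes settled forever. There are only $O(1)$ such triples, so $\sum_i\Pr[N_i]=O(1)$. Therefore $\sum_i\Pr[E_i]=O(n^{-\gamma})$.

Thus, with probability $1-O(n^{-\gamma})$, the population stays trapped throughout the second phase, and every generated solution has at most $2c$ targets. By Lemma 1, those of size $k$ have value at most $1+2\epsilon\le(1/3+\epsilon)\cdot\mathrm{OPT}$. ∎

The instance does not depend on the reformulation. By the union bound, Theorem 1 also holds for the best result of any constant number of runs with different elitist reformulations.

## 5 An Elitist Reformulation Achieving 1/3

We now consider the reformulation

$$\max\ \big(f(x),\ div(x),\ |x|,\ -|x|\big). \tag{8}$$

Only solutions of equal size are compared, and the reformulation is elitist.

**Theorem 2.** For the problem in Definition 1, the GSEMO using Eq. (8) finds a solution $x$ with $|x|=k$ and $f(x)+\lambda\cdot div(x)\ge\mathrm{OPT}/3$ within at most $ek^2n^3$ expected iterations.

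The proof follows two greedy sequences in the population, in the manner of [5, 9]. One ignores distances, and the other keeps half of the optimal diversity. The instance of Section 4 shows that the second may collect almost no quality. The new point is that this happens only when the first collects almost all of it.

Let $X^*$ be optimal and $D=div(X^*)$. Add the items of $X^*$ in any order, and give each its marginal gain as its weight. By submodularity, $f(T)$ is at least the total weight of $T$ for every $T\subseteq X^*$. Sort the weights as $\mu_1\ge\dots\ge\mu_k$, and let $U_s=\mu_1+\dots+\mu_s$, so that $U_k=f(X^*)$. Starting from $A_0=B_0=0$, define for $j<k$

$$A_{j+1}=A_j+\max_{1\le s\le k}\frac{U_s-A_j}{s},\qquad B_{j+1}=B_j+\max_{j<s\le k}\frac{(U_s-U_j-B_j)^+}{s-j},$$

where $t^+=\max\{t,0\}$. Both sequences are non-decreasing, and $A_j\le U_k$.

**Lemma 7.** Let $|x|=j<k$.

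(a) If $f(x)\ge A_j$, some $v\notin x$ satisfies $f(x\cup\{v\})\ge A_{j+1}$.

(b) If $f(x)\ge B_j$ and $div(x)\ge D/2$, some $v\notin x$ satisfies $f(x\cup\{v\})\ge B_{j+1}$ and $div(x\cup\{v\})\ge D/2$.

*Proof.* (a) Take the maximizing $s$, and apply Eq. (2) to the $s$ heaviest items of $X^*$. One of them gives quality at least $(1-1/s)f(x)+U_s/s\ge A_{j+1}$. If that item is already in $x$, any new item will do.

(b) Call an item of $X^*$ eligible if it is at distance at least $D/2$ from every item of $x$. By the triangle inequality, at most $j$ items of $X^*$ are ineligible. For the maximizing $s$, the $s$ heaviest items thus include $s-j$ eligible ones, whose total weight is at least $U_s-U_j$. By Eq. (2), one of them gives quality at least $(1-\frac1{s-j})f(x)+\frac{U_s-U_j}{s-j}$. By monotonicity it also gives at least $f(x)$. Together, these two bounds give $B_{j+1}$. ∎

**Lemma 8.** For $1\le s\le k$, we have $B_k\ge\frac s4(\mu_1\cdots\mu_s)^{1/s}$.

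*Proof.* For $s=1$, we have $B_1\ge\mu_1$. Let $s\ge2$ and $t=\lfloor s/2\rfloor$. For $j<t$, the definition of $B_{j+1}$ gives

$$\frac{B_{j+1}}{s-j-1}\ge\frac{B_j}{s-j}+(U_s-U_j)\Big(\frac1{s-j-1}-\frac1{s-j}\Big).$$

Summing over $j<t$ and collecting the coefficient of each $\mu_i$, we get

$$B_t\ge\sum_{i=1}^s\eta_i\mu_i,\qquad\text{where }\ \eta_i=\frac{(s-t)\min\{i,t\}}{s\,(s-\min\{i,t\})}.$$

The product of the coefficients is

$$\prod_{i=1}^s\eta_i=\Big(\frac{s-t}s\Big)^t\Big(\frac ts\Big)^{s-t}\Big/\binom{s-1}t.$$

For even $s$, the numerator is $2^{-s}$. For odd $s$, it is $4^{-t}(1-s^{-2})^t\cdot\frac ts\ge4^{-t}\cdot\frac89\cdot\frac13\ge2^{-s-1}$. The denominator is at most $2^{s-1}$, so the product is at least $4^{-s}$. The inequality of arithmetic and geometric means, together with $B_k\ge B_t$, proves the lemma. ∎

**Lemma 9.** $A_k+2B_k\ge f(X^*)$.

*Proof.* We may assume $A_k<U_k$. For $0\le a<U_k$, let $\pi(a)\in(0,\mu_1]$ be the unique number with $\sum_i(\mu_i-\pi(a))^+=a$. The function $\pi$ is decreasing. Taking $s=|\{i:\mu_i\ge\pi(A_j)\}|$ in the definition of $A_{j+1}$ shows that $A_{j+1}-A_j\ge\pi(A_j)$. With $p=\pi(A_k)$, it follows that

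$$k\le\sum_{j=0}^{k-1}\frac{A_{j+1}-A_j}{\pi(A_j)}\le\int_0^{A_k}\frac{da}{\pi(a)}=\int_p^{\mu_1}\frac{|\{i:\mu_i>t\}|}{t}\,dt=\sum_{i:\,\mu_i>p}\ln\frac{\mu_i}p.$$

Now let $s\ge1$ be the number of weights above $p$. Their geometric mean is at least $pe^{k/s}\ge epk/s$. Lemma 8 gives $B_k\ge epk/4\ge pk/2$. Therefore

$$U_k-A_k=\sum_{i=1}^k\min\{\mu_i,p\}\le pk\le2B_k.\qquad∎$$

**Proof of Theorem 2.** There are at most $2+(k-1)\binom n2\le kn^2/2$ cells. So an iteration selects a given member and adds exactly one given item with probability at least $2/(ekn^3)$.

Let $J_A$ be the largest $j$ such that some member has size $j$ and quality at least $A_j$. Let $J_B$ be the largest $j$ such that some member has size $j$, quality at least $B_j$ and diversity at least $D/2$. Both start at 0. Neither decreases, because a member is replaced only by a solution of the same size whose quality and diversity are no smaller.

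By Lemma 7, each of $J_A$ and $J_B$ increases with probability at least $2/(ekn^3)$ per iteration while it is below $k$. So both reach $k$ within $2k\cdot ekn^3/2=ek^2n^3$ expected iterations. By Lemma 9, the population then has a solution of size $k$ with value at least

$$\max\Big\{A_k,\ B_k+\frac{\lambda D}2\Big\}\ge\frac{A_k+2B_k+\lambda D}3\ge\frac{\mathrm{OPT}}3.\qquad∎$$

## 6 Analysis of the Two-Run Algorithm

The algorithm of [9] runs the GSEMO once on $(f(x),-|x|)$ and once on $(div(x),|x|)$. The first run returns its largest member $x_1$, padded arbitrarily to size $k$. The second run returns its member $x_2$ of size $k$. The output is the better of the two. Let $\rho=(e-1)/(3e-2)$.

**Theorem 3.** For the problem in Definition 1, the two-run algorithm achieves the ratio $\rho$ within $O(nk^2)$ expected iterations. Conversely, let $\epsilon\in(0,1)$ and let $c\ge1$ be an integer. For all sufficiently large $n$, there are an instance and a padding rule for which, with probability $1-O(n^{-1/4})$, the output has value at most $(\rho+\epsilon)\cdot\mathrm{OPT}$ whenever each run uses at most $n^c$ iterations.

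The first part only weights the two guarantees of [9] optimally. The second part uses a variant of the classical worst-case example for the greedy algorithm [8].

*Proof.* Let $F=e/(e-1)$, so that $\rho=1/(F+2)$. The proof of Theorem 3 in [9] shows that, within $O(nk^2)$ expected iterations,

$$f(x_1)\ge(1-1/e)\max_{|x|=k}f(x)\qquad\text{and}\qquad div(x_2)\ge\tfrac12\max_{|x|=k}div(x).$$

Then $\mathrm{OPT}\le F\cdot f(x_1)+2\lambda\cdot div(x_2)$, which is at most $F+2$ times the value of the output.

For the converse, let $\lambda=1$ and let $k\ge c+3$ be a large constant. The ground set consists of a set $O$ of $k$ targets and of clusters $C_1,\dots,C_k$. The cluster $C_k$ has $\lceil\sqrt n\rceil$ items, and the other clusters share the remaining items evenly. The distance between two items is

- $\epsilon$ if they are in the same cluster;
- $1$ if exactly one is a target;
- $1+\epsilon$ if one is in $C_k$ and the other is in another cluster;
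- $2$ otherwise.

This is a metric. With $\theta=1-1/(k-c)$, let

$$f(x)=F\cdot\Big(1-\big(1-|x\cap O|/k\big)\,\theta^{|x\cap C_1|}\Big).$$

This function is monotone submodular, and the set $O$ has value $F+2$.

Consider a solution of size $k$ without targets. If it has two items of $C_1$, its value is at most $F(1-\theta^k)+\epsilon$. Otherwise its value is at most $F/(k-c)+1+\epsilon$. For large $k$, both bounds are at most $1+2\epsilon\le(\rho+\epsilon)\cdot\mathrm{OPT}$. We pad with non-targets, so it suffices to show that neither run returns a target. Both populations have size $O(1)$. With probability $1-O(1/n)$, no mutation flips more than $c$ target bits.

*The first run.* With probability $1-O(n^{-1/2})$, the first $\lceil\sqrt n\rceil$ iterations flip no target bit and create subsets of $C_1$ of all sizes up to $k$. For $1\le i\le c$, we have

$$\theta^i<\prod_{j=0}^{i-1}\Big(1-\frac1{k-j}\Big)=1-\frac ik.$$

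So a solution with $i$ targets has smaller quality than a subset of $C_1$ of the same size. No target is therefore accepted later.

*The second run.* The population always contains a solution of size at most 1. With probability $1-O(n^{-1/4})$, the following two events hold.

- The first $\lceil n^{1/4}\rceil$ iterations flip no bit of $O\cup C_k$, and create a solution with one item from each of $C_1,\dots,C_{k-1}$. From the member of size at most 1, this has constant probability per iteration.
- The first $\lceil n^{3/4}\rceil$ iterations flip no target bit, and extend such a solution by an item of $C_k$. This has probability $\Omega(n^{-1/2})$ per iteration, since such a solution can meanwhile be replaced only by another of the same form.

Afterwards, the objective vectors $(2,k-1)$ and $(1+\epsilon,k)$ stay weakly dominated by the population. Consider an offspring of size at least 2 with between 1 and $c+1$ targets. If it contains a non-target, its diversity is at most 1. Otherwise it has diversity 2 and size at most $c+1<k-1$. In both cases it is rejected. Hence only a member of size 1 can contain a target, and $x_2$ contains none. ∎

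## 7 Conclusion

This paper determines how far the guarantee of the GSEMO for min-diversity can be raised by elitist reformulations. The two-run algorithm of [9] has polynomial-time ratio exactly $(e-1)/(3e-2)$. The best ratio over all elitist reformulations is exactly $1/3$, although the problem admits $1/2$. The loss arises because the greedy algorithm keeps its early choices, whereas an elitist population gives them up for any small gain in quality.

The lower bound uses all the conditions of Definition 2, and it concerns mutation-based search with a constant number of runs. It does not cover crossover, polynomially many restarts, or reformulations that drop the empty set. Nor does it cover objectives that round the quality or use further information about a solution. It would be interesting to know whether one of these changes lets a general-purpose MOEA reach $1/2$.
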